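# Linear-time Rule Utility and the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldstein, Phillips and Tsamoura score a logical rule by its precision and by a recall in which a fact derived $d$ times earns $\ln(1+d)$. We ask which concave discounts could replace the logarithm if this utility is to be estimated, to relative error, in linear time on every database. The boundary is the square root. With the discount $\sqrt d$, every rule that has an acyclic body and beats its Bayesian prior can be evaluated in near-linear time, and a near-optimal theory of such rules can be found equally fast. The head may close cycles, and nothing is assumed about degrees or pattern frequencies. For algorithms that count and sample groundings in product sets, we characterise all discounts that permit almost-linear cost, unconditionally. For arbitrary algorithms, a discount $d^p$ with $p<1/2$ is ruled out under a weak form of the unbalanced triangle hypothesis.

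## 1 Introduction

**Motivation.** The SPECTRUM framework [1] makes two modelling choices. It discounts repeated derivations of a fact logarithmically, and it discards rules whose precision does not exceed a Bayesian prior. Both choices were made for statistical reasons. We show that they also determine, jointly, whether utility can be estimated in linear time.

**Limitations of SOTA.** Let the database have $m$ facts, of which $h$ match the head of a rule. The guarantee in [1, Thm. 5.1] assumes Zipfian pattern frequencies and covers only the most frequent patterns. Its explicit path budget also contains a factor $d_{\max}^{2D}$, where $d_{\max}$ is the maximum degree and $D$ the mining depth.

General methods avoid these restrictions at quadratic cost. Counting the derivations of each head fact separately takes time $\tilde O(mh)$ for an acyclic body. Uniform sampling does no better when $h\approx m$. Even at precision one, estimating square-root recall from sampled head facts amounts to estimating Rényi entropy of order $1/2$, which needs $h^{2-o(1)}$ samples [2].

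**Contributions.** We present SURD (**S**ampling **U**tility in **R**andom **D**omains) and prove three results.

1. *Linear-time evaluation.* The square-root utility of a rule with an acyclic body and precision $P$ can be approximated in time $\tilde O(m+h/P)$. The Bayesian prior is at least $h/m$, so this is $\tilde O(m)$ whenever the rule passes SPECTRUM's filter.
2. *Linear-time optimisation.* For a fixed vocabulary and rule length, time $\tilde O(m)$ suffices to find a theory whose square-root utility is within a factor $1-\varepsilon$ of the best theory of such rules.
3. *A sharp threshold.* In SURD's access model, a discount $\varphi$ permits cost $m^{1+o(1)}$ if and only if $\varphi(d)/\sqrt d$ is nondecreasing up to subpolynomial factors. At the square root, the prior cannot be lowered by any power of $h$. A conditional lower bound gives the same threshold $p=1/2$ for unrestricted algorithms.

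## 2 Related Work

**Rule and query evaluation.** AMIE [3] ranks rules using support, which is recall with the discount $\min(d,1)$. Acyclic joins can be counted and sampled after near-linear preprocessing [4, 5], but a chain rule becomes cyclic once its head is added. Mengel [6] surveys the resulting barriers. Dell, Lapinskas and Meeks [7] reduce approximate counting to decision on random product sets. Censor-Hillel, Even and Vassilevska Williams [8] show that product sets of small measure suffice. We borrow this kind of coordinate-wise sampling. Their reductions do not give our result, because the decision oracle would have to solve the cyclic query.

**Moment estimation.** Our estimator adapts the level sampling of Indyk and Woodruff [9] and the precision sampling of Andoni, Krauthgamer and Onak [10]. These sketches, and those for concave functions [11], read every item of a stream, and here the items are the groundings. Our contribution is to run such an estimator without enumerating them, and to determine when this is possible. The unconditional lower bound reduces to a trace problem for matrix–vector queries, of the kind studied by Sun, Woodruff, Yang and Zhang [12]. We prove the version we need by a coin-weighing count [13].

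## 3 Preliminaries

**Rules.** A rule $\rho$ is a constant-free Datalog rule with distinct head variables $Y_1,\dots,Y_r$. A *grounding* of its body is an assignment of constants that makes every body atom a fact. The body is *acyclic* if it has a join tree [4]. We use the following notation.

| Symbol | Meaning |
|---|---|
| $H$; $h$ | the $r$-tuples for which the head is a fact; $\lvert H\rvert$ |
| $d_\rho(f)$ | number of body groundings with $(Y_1,\dots,Y_r)=f$ |
| $W$ | $\sum_f d_\rho(f)$, over all $r$-tuples |
| $T$ | $\sum_{f\in H}d_\rho(f)$ |
| $P$ | the precision $T/W$ |

Three further factors come from [1]. The symmetry factor $S$ and the complexity factor $C$ are positive constants determined by the rule, and $S=1$ if its predicates are distinct. The Bayesian prior $B$ is $h$ divided by the number of facts, over all predicates, that match the head's tuple of terms. Hence
$$B\ge h/m. \tag{1}$$
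A rule is *better than chance* if $PS/B>1$.

**Computation.** Rules are fixed and $0<\varepsilon\le 1/2$. Arithmetic and evaluation of the discount have unit cost, and $\tilde O$ hides fixed powers of $\log m$ and $1/\varepsilon$. An algorithm *evaluates* a quantity within a budget if, with probability at least $2/3$, it stays within the budget and has relative error at most $\varepsilon$. Lower bounds use $\varepsilon=1/4$.

## 4 Discounted Rule Utility

**Definition 4.1.** A **discount** is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0<\varphi(1)$. The **recall** and **utility** of a rule are
$$R_\varphi(\rho)=\sum_{f\in H}\varphi(d_\rho(f)),\qquad U_\varphi(\rho)=\frac{PS}{B}\,R_\varphi(\rho)\,C .$$
For rules sharing a head, replace $d_\rho$ and $PS/B$ by their sums over the rules, and $C$ by its geometric mean. The utility of a **theory** is the sum of the resulting values over its heads.

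The definitions in [1] have $\varphi(d)=\ln(1+d)$. They count subgraphs rather than assignments, and our results hold under either convention (App. A.1).

The next quantity measures how far a discount can fall behind the square root.

**Definition 4.2.** The **deficit** of $\varphi$ at $y\ge1$ is
$$K_\varphi(y)=\max_{1\le x\le y}\ \frac yx\left(\frac{\varphi(x)}{\varphi(y)}\right)^2 .$$

Always $1\le K_\varphi(y)\le y$. The deficit is $\max(1,y^{1-2p})$ for $d^p$, and it grows like $y/\ln^2y$ for the logarithm.

**Example 4.3.** This calculation suggests the threshold. Let one head fact have $y$ derivations, and let $k\approx\varphi(y)$ others have one each, so that the two groups contribute equally to recall. Suppose the rule is barely better than chance, so $P\approx k/m$. A uniform sampler needs about $y/(kP)\approx my/\varphi(y)^2$ draws to meet the second group. This is $O(m)$ exactly when $\varphi(y)=\Omega(\sqrt y)$.

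Meeting a fact does not reveal how many derivations it has, and estimating that number from uniform samples costs $k$ times more. SURD avoids this extra factor.

## 5 SURD

**Objective.** Given a fixed finite set of candidate rules, find a theory of at most $M$ better-than-chance rules with approximately maximum utility.

**Approach.** A *box* is a product $V=V_1\times\dots\times V_r$ of sets of constants. *Opening* it returns the number of body groundings whose head tuple lies in $V$, and allows uniform samples of these groundings. For an acyclic body, opening takes time $\tilde O(m)$ and each sample takes $\tilde O(1)$. SURD opens polylogarithmically many random boxes. Small boxes contain few groundings, which makes rare derivations in them easier to count.

**Shape of the rules.** Only the body must be acyclic. Predicates may repeat and may have any fixed arity. This includes chain rules, branching rules, and the four shapes listed in the last appendix of [1].

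### 5.1 Recall Estimation

Let $\mu=d_\rho$, or a sum of such functions, and let $\mu(V)=\sum_{f\in V}\mu(f)$. For a prefix $w$ of a tuple in $H$, put
$$A(w)=\sum_{f\in H\text{ extending }w}\varphi(\mu(f)).$$
Recall is the value of $A$ at the empty prefix. Set
$$\eta=\frac{\varepsilon}{4(r+1)},\qquad \Lambda=\lceil c\,\eta^{-2}\ln(2m)\rceil,\qquad \ell=\lceil\log_2h\rceil,$$
where $c$ is a large constant. At a scale $\lambda>0$, a number $u\ge0$ is cut into slices
$$g_0(u)=(u-\lambda)_+,\qquad g_t(u)=\min\{\lambda2^{-t},\,(u-\lambda2^{-t})_+\}\quad(1\le t\le\ell).$$
These satisfy
$$\textstyle\sum_{t=0}^{\ell}g_t(u)=(u-\lambda2^{-\ell})_+ . \tag{2}$$

A call to Algorithm 1 returns an estimate $\hat A(w)$ for each prefix $w\in V_1\times\dots\times V_j$ of a tuple in $H$.

> **Algorithm 1.** $\mathrm{Estimate}(V_1,\dots,V_j;\theta)$
>
> **If $j=r$:**
> 1. Open $V=V_1\times\dots\times V_r$. If $V\cap H=\emptyset$ or $\mu(V)=0$, return zeros.
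> 2. Let $x$ be the first of $1,2,4,\dots$ with $\varphi(2x)>\theta$ or $x\ge W$.
> 3. Draw $n=\lceil\Lambda\mu(V)/x\rceil$ samples, and let $n_f$ of them have head tuple $f$.
> 4. Return $\hat A(f)=\varphi(n_f\,\mu(V)/n)$.
>
> **If $j<r$:**
> 1. Set $\lambda=\theta/\Lambda$.
> 2. For $t=0,\dots,\ell$, form $V^t$ by keeping each constant independently with probability $2^{-t}$, and compute $\hat A_t=\mathrm{Estimate}(V_1,\dots,V_j,V^t;\lambda2^{-t})$.
> 3. Return $\hat A(w)=\sum_t2^t\sum_{v\in V^t}g_t(\hat A_t(wv))$, where $wv$ ranges over prefixes of tuples in $H$.

The initial call has $j=0$ and $\theta=\varphi(T_0)/2$, where $T_0\in[T/2,T]$ is obtained by estimating precision.

### 5.2 Rule Optimisation

SURD estimates the precision of each candidate from $\tilde O(1/B)$ samples and discards those that are clearly worse than chance. It runs Algorithm 1 on each set of surviving rules with a common head. It then returns the theory of at most $M$ rules with the largest estimated utility. The number of sets is independent of the data, although exponential in the number of candidates.

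### 5.3 Theoretical Properties

All proofs are in App. A.

**Complexity.**

**Theorem 5.1.** *Let $\rho$ have an acyclic body and let $\varphi$ be a discount. On every database with $P>0$, SURD evaluates $U_\varphi(\rho)$ using $\tilde O(1)$ boxes and $\tilde O(hK_\varphi(T)/P)$ samples, in total time*
$$\tilde O\big(m+hK_\varphi(T)/P\big).$$
*For $\varphi(d)=d^p$ with $0<p\le1$, the factor $hK_\varphi(T)$ can be replaced by $h^{1/p-1}$. In particular, if $p\ge1/2$ and $\rho$ is better than chance, the time is $\tilde O(m)$.*

**Theorem 5.2.** *Fix a finite set of candidate rules with acyclic bodies. With probability at least $2/3$, SURD returns a theory of at most $M$ candidates such that:*

- *each of its rules has $PS/B\ge1-\varepsilon$;*
- *its utility is at least $1-\varepsilon$ times that of every theory of at most $M$ better-than-chance candidates;*
- *the time used is $\tilde O(m)$ if $K_\varphi$ is bounded, and $m^{1+o(1)}$ for fixed $\varepsilon$ if $K_\varphi(y)=y^{o(1)}$.*

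**Remark 5.3.** The logarithm can be kept if it is given a square-root tail. Since $\ln(1+d)\le\sqrt d$, the discount $\ln(1+d)+\tau\sqrt d$ has deficit at most $(1+1/\tau)^2$ for every $\tau>0$.

**Optimality.** A *box algorithm* knows $H$, $m$ and $B$, and accesses the body only by opening boxes and sampling from them. It may choose boxes adaptively, and it sees exact counts and complete sampled groundings. Its cost is $m$ per box and $1$ per sample, with all other computation free. Our lower bounds concern one chain rule,
$$\rho^*:\quad \mathsf P_1(X,Z_1)\wedge \mathsf P_2(Z_1,Z_2)\wedge \mathsf P_3(Z_2,Z_3)\wedge \mathsf P_4(Z_3,Y)\to \mathsf H(X,Y).$$

**Theorem 5.4.** *The following hold unconditionally for box algorithms evaluating $U_\varphi(\rho^*)$.*

1. *Cost $m^{1+o(1)}$ is achievable on all databases with $P>B$ if and only if $K_\varphi(y)=y^{o(1)}$.*
2. *For $\varphi(d)=\sqrt d$ and any $\gamma>0$, cost $m^{1+o(1)}$ is not achievable on all databases with $P>B/h^\gamma$.*
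3. *For $\varphi(d)=d^p$, an algorithm limited to $q\ge2$ boxes needs $h^{1/p-1}/(Pq^{O(1)})$ samples on some databases with arbitrarily large $h$.*

**Unrestricted algorithms.** An algorithm that reads the database, as SPECTRUM does, need not be a box algorithm. The next reduction applies to all algorithms.

**Theorem 5.5.** *Let $\varphi(d)=O(d^p)$ as $d\to\infty$, where $0<p<1/2$. Suppose $U_\varphi(\rho^*)$ can be evaluated in time $m^{1+o(1)}$ whenever $\rho^*$ is better than chance. Then, given a graph with $s$ edges of which at most $s^{1-2p}$ are marked, one can decide in randomised time $s^{1+o(1)}$ whether a marked edge lies in a triangle.*

The unbalanced triangle detection hypothesis [14] asserts that tripartite graphs with $m_1\le m_2\le m_3$ edges between their parts need time $(m_1m_2)^{1/3}m_3^{2/3-o(1)}$. Here that bound is $s^{1+(1-2p)/3-o(1)}$, and we need only that the problem is not almost linear.

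For the logarithm and for AMIE's support, Theorem 5.5 applies with every $p>0$. Marking the edges in $O(s^{2p})$ batches would then solve ordinary triangle detection in time $O(s^{1+\delta})$ for every $\delta>0$.

## 6 Discussion

The original logarithmic utility lies on the hard side of the threshold. This is consistent with the degree-dependent guarantee in [1], and Remark 5.3 shows that a small change to the discount removes that dependence. We have not implemented SURD, and its powers of $\log m$ and $1/\varepsilon$ are large.

Theorem 5.5 gives only conditional hardness. Several fine-grained hypotheses were refuted in 2026, including a triangle *listing* hypothesis from [14]; see [15]. We know of no almost-linear algorithm for the detection problem used here, and Theorem 5.4 relies on no hypothesis.

## A Proofs of the Theoretical Properties of SURD

By concavity, a discount is subadditive, $\varphi(\beta u)\le\beta\varphi(u)$ for $\beta\ge1$, and $\varphi(\beta u)\ge\beta\varphi(u)$ for $0\le\beta\le1$.

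We use the following Chernoff bound. If $Z$ is a nonnegative constant plus a sum of independent variables in $[0,u/\Lambda]$, then
$$\Pr\big[\,|Z-\mathbb EZ|>\eta\max(\mathbb EZ,u/2)\,\big]\le2\exp(-\eta^2\Lambda/6). \tag{3}$$

### A.1 Box Access

A nonnegative function $\mu$ on $r$-tuples has *box access* if, for any box $V$, time $\tilde O(m)$ suffices to compute $\mu(V)$ and to prepare independent samples from $V$ proportional to $\mu$, at cost $\tilde O(1)$ each.

**Lemma A.1** ([4, 5]). *If the body of $\rho$ is acyclic, then $d_\rho$ has box access.*

*Proof.* Give each body atom its own copy of its relation and delete the tuples inconsistent with $V$. Root the join tree. Working upwards, count the extensions of each tuple to its subtree. Sample downwards in proportion to these counts, using prefix sums. ∎

Box access is preserved by nonnegative linear combinations of $\tilde O(1)$ functions: first choose a summand in proportion to its mass in $V$.

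**Counting subgraphs.** Copies of a pattern are injective groundings up to automorphism. Passing to copies therefore has two effects.

First, automorphisms divide $d_\rho$ by a constant and multiply precision by a constant, both determined by $\rho$. The former preserves box access, and the latter can be absorbed into $S$.

Second, injectivity must be enforced, which we do by colour coding [16]. If the body has $\nu$ variables, draw $J=O(\nu^\nu\eta^{-2}\log m)$ random maps $\chi$ from constants to variables. A grounding $\pi$ *fits* $\chi$ if $\chi(\pi(X))=X$ for every variable $X$. This has probability $\nu^{-\nu}$ if $\pi$ is injective, and is impossible otherwise. Give $\pi$ weight $\nu^\nu/((1-\eta)J)$ for each map it fits.

By Chernoff's inequality and a union bound over the $m^{O(1)}$ groundings, with high probability every injective grounding has weight in $[1,(1+\eta)/(1-\eta)]$. Fitting one map is a set of unary restrictions, so the weighted count has box access. All precisions and recalls change by factors $1\pm O(\eta)$, and every nonzero count on $H$ remains at least $1$. The upper-bound proofs below thus apply after rescaling $\varepsilon$. On the lower-bound instances the two conventions coincide.

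### A.2 Complexity

**Lemma A.2.** *Let $\mu$ have box access, total mass $W$ and mass $T>0$ on $H$. Suppose $\mu(f)\in\{0\}\cup[1,\infty)$ for $f\in H$, and let $T_0\in[T/2,T]$. For any fixed $\xi>0$ and large enough $c$, with probability at least $1-\xi$, Algorithm 1 estimates $R=\sum_{f\in H}\varphi(\mu(f))$ to relative error $\varepsilon$ within the bounds of Theorem 5.1.*

*Intuition.* A box of rate $Q$ holds about $QW$ groundings. Under the square root, it need only resolve facts with about $Q^2T$ derivations or more, which takes $1/(QP)$ samples. Boxes with $Q$ far below $1/h$ contain no head fact.

*Proof.* Call $\hat u$ a *$(\kappa,\theta)$-estimate* of $u$ if
$$\hat u\le\max(\theta,\kappa u)\qquad\text{and}\qquad u\le\kappa\max(\theta,\hat u).$$
Put $\kappa_j=(1-2\eta)^{-(r-j+1)}$. We show that a call at depth $j$ with threshold $\theta$ returns $(\kappa_j,\theta)$-estimates of the values $A(w)$.

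The recursion has $N=(\ell+1)^r$ leaves, and we apply (3) at most $2(r+1)Nh$ times. For large $c$, all these applications succeed with probability at least $1-\xi/2$.

*Leaves.* The variable $\hat\mu=n_f\mu(V)/n$ has mean $\mu(f)$ and is a sum of independent terms in $[0,x/\Lambda]$. By (3),
$$|\hat\mu-\mu(f)|\le\eta\max(\mu(f),x/2).$$
If $\mu(f)=0$, the estimate is exact. If $\mu(f)\ge x/2$, then $\varphi(\hat\mu)\in(1\pm\eta)\varphi(\mu(f))$. Otherwise $1\le\mu(f)<x/2$. Then $x>2$, so minimality of $x$ gives $\varphi(x)\le\theta$. Both $\mu(f)$ and $\hat\mu$ are at most $x$, so both discounted values are at most $\theta$. The claim holds in each case.

*Inner calls.* Write $\kappa=\kappa_{j+1}$, fix a prefix $w$, and define
$$Z(\beta)=\sum_t2^t\sum_{v\in V^t}g_t(\beta A(wv)).$$
The function $g_t$ is nondecreasing and vanishes on $[0,\lambda2^{-t}]$. By induction, $\hat A_t(wv)$ is a $(\kappa,\lambda2^{-t})$-estimate. Therefore
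$$Z(1/\kappa)\le\hat A(w)\le Z(\kappa).$$

In $Z(\beta)$, the terms with $t=0$ are deterministic. The others are independent and lie in $[0,\lambda]=[0,\theta/\Lambda]$, so (3) applies. The prefix $w$ has at most $h\le2^\ell$ extensions, so (2) gives
$$\beta A(w)-\lambda\le\mathbb EZ(\beta)\le\beta A(w).$$
It follows that
$$\hat A(w)\le(1+\eta)\max(\kappa A(w),\theta/2)\le\max(\kappa_jA(w),\theta).$$
The other required inequality is immediate if $A(w)\le\kappa\theta$. If $A(w)>\kappa\theta$, we use $\lambda\le\eta\theta$ to obtain
$$\hat A(w)\ge A(w)/\kappa-\lambda-\eta A(w)/\kappa\ge A(w)/\kappa_j .$$

*The root.* The initial threshold $\theta_0$ lies in $[\varphi(T)/4,\varphi(T)/2]$. Subadditivity gives $R\ge\varphi(T)\ge2\theta_0$. Also $\kappa_0\le(1-\varepsilon/2)^{-1}\le1+\varepsilon<2$. A $(\kappa_0,\theta_0)$-estimate of $R$ therefore lies in $[R/\kappa_0,\kappa_0R]$, which proves accuracy.

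*Number of samples.* A leaf reached through levels $t_1,\dots,t_r$ has rate $Q=2^{-(t_1+\dots+t_r)}$ and threshold $\theta_0Q/\Lambda^r$. Its box contains each fixed tuple with probability $Q$. Put $G=4N/\xi$. By Markov's inequality, with probability at least $1-\xi/2$ every leaf satisfies
$$\mu(V)\le GQW,\qquad |V\cap H|\le GQh .$$
A leaf that draws samples meets $H$, so it has $1/Q\le Gh$. The number it draws is at most
$$1+\Lambda G\cdot\frac WT\cdot\frac{QT}{x}.$$

If $x\ge T$, the last factor is at most $1$. Otherwise $x<W$, and the choice of $x$ gives $2\varphi(x)\ge\varphi(2x)>Q\varphi(T)/(4\Lambda^r)$. Thus
$$Q<8\Lambda^r\,\varphi(x)/\varphi(T), \tag{4}$$
and
$$\frac{QT}{x}=\frac1Q\cdot\frac{Q^2T}{x}\le Gh\cdot64\Lambda^{2r}K_\varphi(T).$$
For $\varphi(d)=d^p$, (4) also gives $T/x<(8\Lambda^r/Q)^{1/p}$, whence $QT/x\le(8\Lambda^r)^{1/p}(Gh)^{1/p-1}$.

There are $\tilde O(1)$ calls, each taking time $\tilde O(m)$ apart from sampling. ∎

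**Proof of Theorem 5.1.** Compute $W$ by Lemma A.1. Draw uniform body groundings until $\Lambda$ of them have their head tuple in $H$. By Chernoff's inequality, with high probability this takes $\tilde O(1/P)$ draws and estimates $P$, and hence $T$, to relative error $O(\eta)$. This supplies $T_0$. Apply Lemma A.2, compute $B$ in one pass, and rescale $\varepsilon$ by a constant. For a better-than-chance rule, (1) gives $h/P<Sm$. ∎

**Proof of Theorem 5.2.** Take $\eta$ to be a small constant multiple of $\varepsilon$. Discard candidates with $h=0$ or $W=0$. For every other candidate, $\lceil\Lambda S/B\rceil=\tilde O(m)$ samples give an estimate with
$$|\hat P-P|\le\eta\max(P,B/S).$$
Keep the candidate if $\hat P\ge(1-\eta)B/S$. Every better-than-chance rule is kept. Every kept rule has $P\ge(1-2\eta)B/S$, so its estimate has relative error at most $2\eta$.

For a nonempty set of kept rules with a common head, let $\mu=\sum_\rho d_\rho$. Its ratio $T/W$ is a weighted average of their precisions, and is therefore $\Omega(h/m)$. The estimates $\hat P$ supply $T_0$. Lemma A.2 gives the recall of the set in time $\tilde O(mK_\varphi(T))$, where $T\le m^{O(1)}$.

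There are constantly many sets, so a small constant $\xi$ makes all estimates accurate together. Utility is a positive combination of products of a precision and a recall. Hence every theory of kept rules is estimated to relative error $O(\eta)$, and the estimated maximiser loses only a factor $1-O(\eta)$. ∎

### A.3 Optimality

We describe databases for $\rho^*$ as graphs with five disjoint layers. The predicate $\mathsf P_i$ joins layer $i-1$ to layer $i$, so body groundings are paths through all five layers. All facts are binary, giving $B=h/m$. Isolated $\mathsf P_1$-facts can be added to increase $m$ without creating groundings.

**Lemma A.3.** *Let $1\le x\le y$, $a\ge2$ and $b\ge\max(y,100a)$ be integers, and put $k=\lceil3\varphi(y)/\varphi(x)\rceil$. For an absolute constant $c_0$ and every $m\ge c_0a^2yb$, there is a family of databases with $m$ facts and*
$$h=ka+1,\qquad P=\Theta\!\left(\frac{y}{kxa^2b^2}\right),$$
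*on which a box algorithm evaluating $U_\varphi(\rho^*)$ needs more than $a/(100\log_2(a+1))$ boxes or more than $b^2/(10^4a)$ samples.*

*Intuition.* One fact supplies the precision. Recall depends on whether a noisy matrix has a nonzero diagonal entry. Samples almost never reveal the noise, and a few exact counts cannot separate the diagonal from it.

*Proof.* *Construction.* Put $\sigma=100a$. Let $E$ be an $a\times a$ matrix whose off-diagonal entries are independent and uniform in $\{0,\dots,\sigma\}$. In the NO case its diagonal is zero. In the YES case one uniformly chosen diagonal entry is $1$ and the rest are zero.

Layer 0 contains *sources* $(i,l)\in[a]\times[k]$, and layer 4 contains *targets* $j\in[a]$. Every pair $((i,l),i)$ is a head fact. We add three groups of paths with disjoint inner nodes.

- *Background.* For each $i$, join all sources $(i,l)$ to $xb$ new nodes, and join these to one new middle node. Join the middle node to each target $j\ne i$ by $b$ paths of length two.
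- *Signal.* Do the same with $x$ new nodes for each $i$, and with $E_{ij}$ paths to each target $j$.
- *Anchor.* Add a head fact on two new constants, joined by $y$ internally disjoint paths.

Only the signal depends on $E$, and
$$d_{\rho^*}((i,l),j)=x\,(b^2\mathbf 1_{i\ne j}+E_{ij}).$$
Concavity gives $kx\le4x\varphi(y)/\varphi(x)\le4y$. There are therefore $O(a^2yb)$ facts, which we pad to $m$.

With $W_0=kxa(a-1)b^2$, we have $W_0\le W\le1.01W_0$. In the NO case, $T=y$ and recall is $\varphi(y)$. In the YES case, $y\le T\le5y$ and recall is $\varphi(y)+k\varphi(x)\ge4\varphi(y)$. Every YES utility thus exceeds every NO utility by a factor of at least $3.9$, so an evaluator distinguishes the cases. Suppose it does so within both stated limits, and let $q$ be the limit on boxes.

*Removing the samples.* We simulate the evaluator using only products $Ev$ with $v\in\{0,1\}^a$. When it opens a box, query the indicator vector $v$ of the targets in that box. The answer determines the exact count. If the box has exactly one target $j$, the answer also reveals $E_{jj}$. In that case we stop and correctly report YES if $E_{jj}=1$.

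If we do not stop, signal paths form at most a fraction $2\sigma/b^2$ of the paths in the box. Indeed, with $n\ge2$ targets, each source has at least $(n-1)xb^2$ background paths and at most $nx\sigma$ signal paths. With one target $j$, the ratio is at most $\sigma/b^2$ for sources with $i\ne j$, and sources with $i=j$ have no paths.

We answer sample requests uniformly from the background and anchor paths in the box, which are known. Under the natural coupling, this changes the run with probability at most
$$\frac{b^2}{10^4a}\cdot\frac{2\sigma}{b^2}=0.02 .$$
Fixing the random choices gives a deterministic algorithm with at most $q$ queries and
$$\Pr_{\rm NO}[\text{reports NO}]-\Pr_{\rm YES}[\text{reports NO}]\ge0.29. \tag{5}$$

*Hiding the diagonal.* Let $v_1,v_2,\dots$ be its queries on a NO matrix. Call $i$ *hidden* if some $z\in\{-1,0,1\}^a$ with $z_i=1$ is orthogonal to all of them. Let $I$ be the set of indices that are not hidden.

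Distinct subsets of $I$ have distinct vectors of inner products with the queries. Otherwise the difference of their indicators, or its negative, would hide an element of $I$. Hence $2^{|I|}\le(a+1)^q$, and $|I|\le a/100$.

Fix $i$. Consider the NO matrices on which the algorithm reports NO, $i$ is hidden, and the off-diagonal entries of row $i$ lie in $[1,\sigma-1]$. Add the lexicographically first witness $z$ to row $i$. The result is a YES matrix with $E_{ii}=1$ on which every query receives the same answer. This map is injective, because the transcript determines $z$.

The NO distribution and the YES distribution conditioned on $E_{ii}=1$ are uniform on equally many matrices. Averaging over $i$ therefore gives
$$\Pr_{\rm YES}[\text{reports NO}]\ge\Pr_{\rm NO}[\text{reports NO}]-\frac1{100}-\frac{2a}{\sigma+1}.$$
The loss is at most $0.03$, contradicting (5). ∎

**Proof of Theorem 5.4.** *Part 1.* Sufficiency follows from Theorem 5.1, since $h/P<m$ and $T\le m^4$.

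Suppose $K_\varphi(y)$ is not $y^{o(1)}$. Then, for some $\delta\in(0,1]$, there are integers $x\le y$ with $y$ arbitrarily large and
$$\frac yx\left(\frac{\varphi(x)}{\varphi(y)}\right)^2\ge y^\delta .$$
(Rounding $x$ and $y$ up changes the left side by only a constant factor.) Apply Lemma A.3 with $a=\lceil y^{\delta/5}\rceil$ and $b=y^2$. Since $k^2x\le16y^{1-\delta}$,
$$h/P=O(k^2xa^3b^2/y)=O(a^3y^{4-\delta}).$$
Choose $m=\Theta(a^3y^{4-\delta})$ with a large enough constant. Then $m\ge c_0a^2yb$ and $P>h/m=B$.

Moreover $b^2/a=\Theta(ma)$, so either alternative in the lemma costs $\Omega(ma/\log a)$. As $m=O(y^4)$, we have $a=\Omega(m^{\delta/20})$. The cost is therefore $m^{1+\Omega(1)}$ on these instances.

*Part 2.* Put $\delta=\min(\gamma/2,1)$ and $x=1$, and use the same $a$, $b$ and $m$. Now $k=\Theta(\sqrt y)$, so $h/P=O(a^3y^4)$ and $h^\gamma\ge y^\delta$. Hence $h^{1-\gamma}/P<m$, which says that $P>B/h^\gamma$. The same cost bound follows.

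*Part 3.* Take $x=1$, $b=y^2$, $y$ large, and $a=\Theta(q\log q)$ with $q\le a/(100\log_2(a+1))$. Then $k=\Theta(y^p)$ and $h^{1/p-1}/P=\Theta(a^{1/p+1}b^2)$. The lemma forces $\Omega(b^2/a)$ samples. ∎

### A.4 Unrestricted Algorithms

**Proof of Theorem 5.5.** Delete isolated vertices, orient the marked edges arbitrarily, and let $I$ be the set of their tails. Put
$$k=\lceil3\varphi(s^2)/\varphi(1)\rceil=O(s^{2p}).$$
Let layer 0 be $I\times[k]$, and let layers 1 to 4 be copies of the vertex set. The predicate $\mathsf P_1$ joins $(u,l)$ to $u$. Both $\mathsf P_2$ and $\mathsf P_3$ contain every edge in both directions, and $\mathsf P_4$ is the identity.

For each marked edge $(u,v)$ and each $l\in[k]$, add the head fact $((u,l),v)$. Its number of derivations is the number of common neighbours of $u$ and $v$. Finally, add a separate anchor with layer sizes $1,s,1,s,1$, with consecutive layers completely joined and a head fact on its endpoints. This fact has $s^2$ derivations.

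The database has $O(s+ks^{1-2p})=O(s)$ facts. Each vertex starts at most $2s$ walks of length two, so
$$W\le s^2+2sk|I|=O(s^2),\qquad T\ge s^2 .$$
Thus $P=\Omega(1)$, and $O(s)$ padding facts make $B<P$.

Compute $W$ by Lemma A.1. If no marked edge lies in a triangle, the utility equals the known value $s^2\varphi(s^2)C/(WB)$. Otherwise recall is at least $\varphi(s^2)+k\varphi(1)\ge4\varphi(s^2)$, and the utility is at least four times that value. One evaluation on $O(s)$ facts distinguishes the two cases. ∎
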